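\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hl}{\widehat\ell}

\title{Three-Point Trajectory Matching: Stable Learning of Probability Current Velocities at Every Time Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order trajectory matching (FTM) fits the probability current velocity of a stochastic system to $N$ trajectories sampled with time step $h$. Its one-step loss has variance of order $1/(Nh)$, and the known remedy needs order $1/h$ network evaluations per sample. We construct a loss that has the same mean as the full-trajectory loss, uses three evaluations per sample, and has variance $O(1/N)$ uniformly in $h$. The bound covers fields with H\"older gradients and, under a density condition, ReLU networks. For arbitrary bounded Lipschitz fields the variance is $O(\log^2(1/h)/N)$. The noise may be multiplicative, the drift unbounded, and the state space infinite-dimensional. Three evaluations are also necessary. In dimension at least six, the smallest second moment of an unbiased loss sample, possibly adaptive and nonlinear, is of exact order $1/h$, $\log^2(1/h)$, and $1$ for one, two, and three evaluations.
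\end{abstract}

\section{Introduction}

\paragraph{Overview: Learning probability currents from finely sampled trajectories}
The probability current velocity $v$ of a diffusion defines an ordinary differential equation with the same time marginals and mean fluxes as the diffusion. Jha, Schorlepp, Geissler, Berman, and Peherstorfer \cite{ftm} fit a network $v_\theta$ to $v$ by minimizing a discretized Stratonovich integral along observed paths, and use the result for ensemble prediction. A smaller time step reduces the bias of this loss. We ask whether it must also increase the variance or the number of network evaluations.

\paragraph{Chunked losses trade variance for network evaluations}
The main estimate of \cite[Proposition~1]{ftm} concerns additive noise in $\R^d$ with covariance at most $\sigma_{\max}I$, drift bounded by $b_{\max}$, and a Lipschitz field bounded by $V$. For the loss computed on $N$ trajectory chunks of length $\tau$, it bounds the mean-squared error by
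\begin{equation}\label{eq:old}
\frac2N\Big(V^4+12\Big(V^2b_{\max}^2+\frac{\sigma_{\max}V^2}{\tau}+C_{\rm div}^2\Big)+\tilde Ch\Big)+4C^2V^2h^2 .
\end{equation}
Here $C_{\rm div}$ bounds the It\^o correction, and $C,\tilde C$ depend on further regularity of the field and the coefficients. A chunk costs about $\tau/h$ evaluations. Cost times variance is therefore of order $1/h$ for every $\tau$, and the one-step loss requires the balance condition $Nh\gg1$. The divergence of the one-step variance is sharp \cite[Lemma~1]{ftm}.

\paragraph{Our approach: Three-point trajectory matching}
The Stratonovich sum has $1/h$ terms of size $\sqrt h$ that largely cancel. Sampling one of them discards the cancellation. We first rearrange the sum over dyadic time blocks, so that the cancellation takes place among the data. Apart from a leading term, the pieces are small increments in time and second differences of $v_\theta$ at three collinear points. Their sizes are summable uniformly in $h$, and we sample one piece.

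\paragraph{Literature review}
\textbf{\emph{Learning current velocities.}}
Stratonovich losses also appear in stochastic thermodynamics \cite{fr,lrc}, and \cite{lrc} lowers their bias by higher-order differences. The flow-map method of \cite{jp} accelerates prediction and keeps the FTM training loss. Shang, Liu, and Zhu \cite{slz} study a related loss that evaluates the field and its Jacobian at every transition. For linear models with $p$ basis fields they bound the squared estimation error by $O(p\log(2p/\delta)/(Nh))$ with probability $1-\delta$. Corollary~\ref{cor:linear} gives an estimator without the factor $1/h$.

\textbf{\emph{Sewing and multilevel Monte Carlo.}}
Our rearrangement is a finite-difference form of the dyadic proof of the sewing lemma \cite{gub,flp}. Iterated integrals of the data have been used to save network evaluations in \cite{morrill}. Sampling a level of a telescoping sum is the randomized form \cite{rg} of multilevel Monte Carlo \cite{giles}. That method ordinarily evaluates an entire level, whereas we sample a single term within it. Randomized telescoping of finite differences is used for gradient estimation in \cite{mh}.

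\textbf{\emph{Lower bounds.}}
A gap between one and two evaluations is known in zeroth-order optimization \cite{djww}. Our lower bounds combine the Chapman--Robbins inequality \cite{cr} with a multiscale Lipschitz test function, an idea from optimal matching \cite{akt}. The obstruction for two evaluations is related to the expectation in \cite{fggt} that Brownian paths are not integral flat chains.

\paragraph{Contributions}
(a) A three-evaluation loss with mean-squared error $O(1/N+h^2)$ and no balance condition. It lowers the number of evaluations needed for root-mean-squared error $\epsilon$ from order $\epsilon^{-3}$ in \eqref{eq:old} to order $\epsilon^{-2}$.

(b) Matching upper and lower bounds for one, two, and three evaluations.

(c) Variance bounds for It\^o processes in Hilbert space. They apply to sufficiently regular stochastic PDEs, a setting that \cite{ftm} leaves open.

\section{Setup, preliminaries, and problem formulation}

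\paragraph{Setup}
Let $\mathcal H$ be $\R^d$ or a separable Hilbert space, with norm $|\cdot|$, orthonormal basis $(e_j)_{j\ge1}$, and coordinates $x^j=\ip{x}{e_j}$. We write $\|Z\|_p=(\E|Z|^p)^{1/p}$, and $\lesssim$ hides universal constants. Consider an It\^o process
\[
\dd X(t)=b(t)\,\dd t+A(t)\,\dd W(t),\qquad 0\le t\le T,
\]
whose coefficients are progressively measurable for a filtration $(\mathcal F_t)$, and let $\Sigma=AA^*$. We assume that there are $\gamma>0$ and weights $q_j\in(0,1]$ with $1\le D:=\sum_jq_j<\infty$ such that, for all $t$ and $j$,
\begin{equation}\label{eq:X}
\big\|\,\|\Sigma(t)\|_{\rm op}+T|b(t)|^2\big\|_5\le\gamma^2,\qquad
\big\|\Sigma_{jj}(t)+Tb^j(t)^2\big\|_5\le\gamma^2q_j^2 .
\end{equation}
In the setting of \cite{ftm}, this holds with $q_j=1$, $D=d$, and $\gamma^2=\sigma_{\max}+Tb_{\max}^2$. The length $R=\gamma\sqrt{DT}$ bounds the typical displacement of a path.

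The data are $N$ independent copies of $(X_0,\dots,X_K)$, where $X_k=X(t_k)$, $t_k=kh$, $h=T/K$, and $K\ge2$. We put $z_k=(t_k,X_k)$ and $X_{a,c}=X_c-X_a$.

\paragraph{Velocity fields}
We write $f=v_\theta\colon[0,T]\times\mathcal H\to\mathcal H$ and assume
\begin{equation}\label{eq:Lip}
|f(t,x)|\le V,\qquad |f(t,x)-f(s,y)|\le L|x-y|+L_t|t-s| .
\end{equation}
Further regularity is measured by an exponent $\alpha\in[0,1]$. We assume that there are linear maps $G(t,x)$ and a measurable function $H(t,x)\in[0,\infty]$, with $\sup_t\|H(t,X(t))\|_{10}\le\bar H<\infty$, such that for every $r>0$
\begin{equation}\label{eq:Hol}
y\mapsto f(t,y)-G(t,x)y\quad\text{is $H(t,x)r^\alpha$-Lipschitz on }\{|y-x|\le r\}.
\end{equation}
For $\alpha=0$ this is no extra assumption: take $G=0$ and $H=L$. It holds with $\alpha>0$ if $\nabla_xf$ is uniformly $\alpha$-H\"older in $x$. Section~\ref{sec:ex} treats ReLU networks.

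\paragraph{Problem formulation}
Let $S(f)=\int_0^Tf(t,X(t))\circ\dd X(t)$. The FTM objective is
\[
J(f)=\frac1T\,\E\Big[\int_0^T|f(t,X(t))|^2\dd t-2S(f)\Big].
\]
In the setting of \cite{ftm}, it differs from $T^{-1}\int_0^T\E|(f-v)(t,X(t))|^2\dd t$ by a constant. The loss of one full trajectory, which is the case $\tau=T$ of \eqref{eq:old}, is
\[
\ell_h(f)=\frac1K\sum_{k<K}|f(z_k)|^2-\frac2TS_h(f),\qquad
S_h(f)=\frac12\sum_{k<K}\ip{f(z_k)+f(z_{k+1})}{X_{k,k+1}} .
\]
Let $J_h(f)=\E\ell_h(f)$. We seek a randomized loss sample $\hl(f)$ that satisfies $\E[\hl(f)\mid X]=\ell_h(f)$, has a small second moment, and evaluates $f$ a fixed number of times. Cost is counted in evaluations of $f$.

\section{Three-point trajectory matching}

\subsection{From neighboring states to dyadic blocks}

\paragraph{Blocks and iterated sums}
Let $n=\lceil\log_2K\rceil$, and pad the data by setting $z_k=z_K$ for $k>K$. The blocks of level $l\in\{0,\dots,n\}$ are the $2^l$ index intervals $I=[a,c]=[i2^{n-l},(i+1)2^{n-l}]$. Put
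\[
\delta_l=T2^{-l},\qquad \varepsilon_l=R2^{-l/2},\qquad p_j=q_j/D .
\]
A block of level $l$ lasts at most $2\delta_l$. We use the iterated sums and difference quotients
\[
\XX^j_{a,c}=\sum_{k=a}^{c-1}\big(X^j_{a,k}+\tfrac12X^j_{k,k+1}\big)X_{k,k+1},\qquad
\partial_j^rf(t,x)=\frac{f(t,x+re_j)-f(t,x)}r .
\]
The part of $S_h(f)$ that belongs to a block of level $l$ is approximated by
\[
\Xi_I=\ip{f(z_a)}{X_{a,c}}+\sum_j\ip{\partial_j^{\varepsilon_l}f(z_a)}{\XX^j_{a,c}} .
\]

\paragraph{Corrections between levels}
For a block of level $l<n$, let $m=(a+c)/2$ and $w=X_{m,c}$. For $l=n$, let $m=c$ and $w=\frac12X_{a,c}$. With $r_j=X^j_{a,m}$ and $y_j=X_a+\sum_{i<j}r_ie_i$, define
\begin{equation}\label{eq:terms}
\begin{aligned}
E^1_{I,j}&=p_j\ip{f(t_m,X_m)-f(t_a,X_m)}{w},\\
E^2_{I,j}&=\ip{\partial_j^{r_j}f(t_a,y_j)-\partial_j^{\varepsilon_l}f(z_a)}{r_jw},\\
E^3_{I,j}&=\ip{\partial_j^{\varepsilon_{l+1}}f(z_a)-\partial_j^{\varepsilon_l}f(z_a)}{\XX^j_{a,m}},\\
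E^4_{I,j}&=\ip{\partial_j^{\varepsilon_{l+1}}f(z_m)-\partial_j^{\varepsilon_l}f(z_a)}{\XX^j_{m,c}} .
\end{aligned}
\end{equation}
By convention, $E^2_{I,j}=0$ if $r_j=0$, and $E^3_{I,j}=E^4_{I,j}=0$ if $l=n$.

\paragraph{From four points to three}
Two parallel difference quotients use the corners of a trapezoid, which we split along its diagonals. For space-time points $y,y'$ and $r,r'>0$, set
\[
P_{r,r'}(y,y')=\frac{f(y)-f(\bar y)}r+\frac{f(y')-f(\bar y)}{r'},\qquad \bar y=\frac{r'y+ry'}{r+r'} .
\]
This expression uses three evaluations and vanishes for affine $f$. Moreover,
\begin{equation}\label{eq:split}
\partial_j^rf(z)-\partial_j^{r'}f(z')=P_{r,r'}(z+re_j,z')-P_{r,r'}(z,z'+r'e_j),
\end{equation}
because both terms on the right have the same point $\bar y$. A negative step is first reversed by $\partial_j^rf(z)=\partial_j^{|r|}f(z+re_j)$. We set $U_{I,j,1}=E^1_{I,j}$ and use \eqref{eq:split} to split $E^2_{I,j},E^3_{I,j},E^4_{I,j}$ into six signed terms $U_{I,j,2},\dots,U_{I,j,7}$.

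\begin{lemma}\label{lem:dec}
Under \eqref{eq:X} and \eqref{eq:Lip}, almost surely and with absolute convergence,
\[
S_h(f)=\Xi_{[0,2^n]}+\sum_{l=0}^n\ \sum_{I\text{ of level }l}\ \sum_j\sum_{\iota=1}^7U_{I,j,\iota} .
\]
\end{lemma}

See Appendix~\ref{app:dec} for the proof.

\subsection{A loss function that needs no balance between time step and sample size}

\paragraph{The three-point loss}
Define level probabilities
\[
\pi_l=\frac1{2(n+1)}+\frac{(l+1)^{-2}}{2\sum_{i=0}^n(i+1)^{-2}},\qquad 0\le l\le n .
\]
Given a trajectory, draw $j$ with probability $p_j$ and toss a fair coin. On heads, draw $k$ uniformly from $\{0,\dots,K-1\}$ and return
\begin{equation}\label{eq:heads}
\hl(f)=2|f(z_k)|^2-\frac4T\Big(\ip{f(z_0)}{X_{0,K}}+\frac1{p_j}\ip{\partial_j^{R}f(z_0)}{\XX^j_{0,K}}\Big).
\end{equation}
On tails, draw $l$ with probability $\pi_l$, draw a block $I$ of level $l$ and $\iota\in\{1,\dots,7\}$ uniformly, and return
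\begin{equation}\label{eq:tails}
\hl(f)=-\frac{28\cdot2^l}{T\pi_lp_j}\,U_{I,j,\iota} .
\end{equation}
Both cases use at most three evaluations and no derivatives. The construction does not depend on $\alpha$. Let $\widehat J(f)$ be the average of $N$ independent samples, one per trajectory. Our main result bounds its error.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:X}--\eqref{eq:Hol}. Then $\E[\hl(f)\mid X]=\ell_h(f)$ and, with a universal constant $C$,
\begin{equation}\label{eq:B}
\E\hl(f)^2\le B:=C\Big(V^4+\frac{\gamma^2V^2}T+\gamma^2DTL_t^2+\gamma^4D^2\big(L^2+\kappa\bar H^2R^{2\alpha}\big)\Big),
\end{equation}
where $\kappa=\min\{\alpha^{-3},n^2\}+DnK^{-\alpha}$. Hence, whenever $J(f)$ is defined,
\begin{equation}\label{eq:mse}
\E\big[(\widehat J(f)-J(f))^2\big]\le\frac BN+(J_h(f)-J(f))^2 .
\end{equation}
If $\alpha>0$, then $\kappa\le\alpha^{-3}+2D/\alpha$ for every $h$. If $\alpha=0$, then $\kappa=n^2+Dn$.
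\end{proposition}

The proof is in Appendix~\ref{app:main}. In the setting of \cite{ftm}, the second term of $B$ is $\sigma_{\max}V^2/T+b_{\max}^2V^2$, as in \eqref{eq:old} with the longest possible chunk. With only a bounded Lipschitz field, the one-step factor $1/h$ becomes $\log^2(1/h)$. With any $\alpha>0$, it disappears.

\paragraph{Discretization bias}
The bias in \eqref{eq:mse} is exactly that of the full-trajectory loss, so every bound on the latter carries over. The usual first-order estimate, used in \cite{ftm}, extends to our setting (Appendix~\ref{app:bias}).

\begin{lemma}\label{lem:bias}
Assume \eqref{eq:X}, and let $f$ and its derivatives up to order three be bounded and continuous. Suppose that $b$ and $\Sigma$ are $\frac12$-H\"older in time in mean square, the latter in the trace norm. Then $|J_h(f)-J(f)|=O(h)$.
\end{lemma}

In the setting of \cite{ftm}, the condition on the coefficients holds if $b(t,x)$ and $A(t)$ are Lipschitz. The error in \eqref{eq:mse} is then $O(1/N+h^2)$. Taking $h\asymp\epsilon$ and $N\asymp\epsilon^{-2}$ gives root-mean-squared error $\epsilon$ with $O(\epsilon^{-2})$ evaluations. To obtain the same from \eqref{eq:old}, the number $N\tau/h$ of evaluations must be at least of order $\epsilon^{-3}$, whatever $\tau$ is.

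\paragraph{Estimation error for linear models}
Let $\|f\|_h^2=K^{-1}\sum_{k<K}\E|f(z_k)|^2$. Consider $v_\theta=\sum_{i\le p}\theta_i\phi_i$ with basis fields that are orthonormal for this norm, and let $\theta_h$ minimize $J_h(v_\theta)$.

\begin{corollary}\label{cor:linear}
Assume \eqref{eq:X}. Let the $\phi_i$ satisfy \eqref{eq:Lip} and \eqref{eq:Hol} with common constants and $\alpha>0$, and let $|v_{\theta_h}|\le V$. For $\delta\in(0,1)$ and $N\ge C'p\log(2p/\delta)$, there is an estimator $\hat\theta$ that evaluates the basis at three points per trajectory and satisfies
\[
\|v_{\hat\theta}-v_{\theta_h}\|_h^2\le C'\,\frac{p\log(2p/\delta)}N
\]
with probability at least $1-\delta$. Here $C'$ depends only on $T$ and the constants in the assumptions, and not on $h$.
\end{corollary}

The estimator is given in Appendix~\ref{app:linear}.

\subsection{One, two, or three evaluations}

\paragraph{A two-point loss}
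A simpler rearrangement uses only points on the trajectory:
\begin{equation}\label{eq:tri}
S_h(f)=\tfrac12\ip{f(z_0)+f(z_K)}{X_{0,K}}+\frac12\sum_{l<n}\sum_I\Big(\ip{f(z_m)-f(z_a)}{X_{m,c}}-\ip{f(z_c)-f(z_m)}{X_{a,m}}\Big).
\end{equation}
Indeed, the contribution of $I$ is the change in the trapezoidal rule when $I$ is bisected. Choose with equal probability the quadratic part of $\ell_h$, the first term of \eqref{eq:tri}, or its double sum. In the first case, draw $k$ uniformly. In the last, draw $l$, then $I$, then one of the two inner products, all uniformly. Divide the selected contribution to $\ell_h$ by its probability. This sample $\hl_2$ is unbiased, reads at most three states, and makes at most two evaluations.

\begin{proposition}\label{prop:two}
Under \eqref{eq:X} and \eqref{eq:Lip},
$\E\hl_2(f)^2\lesssim V^4+V^2R^2/T^2+nL_t^2R^2+n^2L^2R^4/T^2$.
\end{proposition}

The proof is at the end of Appendix~\ref{app:main}.

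\paragraph{Optimality}
For the lower bounds, let $T=1$ and $\mathcal H=\R^d$. Under $\mathbb P_0$, let $X$ be a Brownian motion with $X(0)\sim\mathcal N(0,I)$. Let $\mathbb P_\beta$ be the law of $X+\beta$, where $\beta$ is a smooth deterministic curve with $|\beta(0)|\le1$ and $|\beta'|\le1$. Let $J_\beta$ be the corresponding objective. All these processes satisfy the assumptions of \cite{ftm}.

A \emph{$\nu$-evaluation sample} is any measurable procedure of the following kind. It receives $X_0,\dots,X_K$ and an independent random seed, evaluates $f$ at no more than $\nu$ points, and returns a number $\hl(f)$. Each point may depend on the earlier answers, and the output may be nonlinear. The sample is \emph{unbiased} if $\E_0[\hl(f)\mid X]=\ell_h(f)$ for all $f\in C_b^\infty$. A sequence of samples indexed by $K$ is \emph{consistent} if $\E_\beta\hl_K(f)\to J_\beta(f)$ for all $\beta$ and all $f\in C_b^\infty$. Fix any integer $\mathsf r\ge2$ and put
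\[
M(\hl)=\sup_{f\in C_b^\infty}\frac{\E_0\hl(f)^2}{(1+\|f\|_{C^{\mathsf r}})^4}.
\]
Let $M_\nu(h)$ be the infimum of $M(\hl)$ over unbiased $\nu$-evaluation samples.

\begin{proposition}\label{prop:lower}
Let $d\ge6$. With constants depending only on $d$ and $\mathsf r$,
\[
M_1(h)\asymp1/h,\qquad M_2(h)\asymp\log^2(1/h),\qquad M_3(h)\asymp1 .
\]
The first and third statements hold for all $d\ge1$. Furthermore, for $d\ge6$, every consistent sequence of two-evaluation samples satisfies $M(\hl_K)\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Thus neither a higher order of smoothness nor a bias that vanishes with $h$ can replace the third evaluation.

\section{Examples}\label{sec:ex}

\paragraph{ReLU networks}
Let $f$ on $\R^d$ satisfy \eqref{eq:Lip}. Suppose that each $f(t,\cdot)$ is affine on the cells of an arrangement of at most $Q$ hyperplanes, as for a ReLU network with clipped output. Suppose also that the one-dimensional projections of $X(t)$ have densities bounded by $\rho_{\max}$. Let $\Delta(t,x)$ be the distance from $x$ to the hyperplanes, and take $G=\nabla_xf$ where $\Delta>0$. The map in \eqref{eq:Hol} is constant on balls of radius $r\le\Delta$ and is always $2L$-Lipschitz. So \eqref{eq:Hol} holds with $H=2L\Delta^{-\alpha}$. Since $\mathbb P(\Delta(t,X(t))\le r)\le2Q\rho_{\max}r$, we have $\bar H<\infty$ for every $\alpha<1/10$. The variance is therefore bounded uniformly in $h$.

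\paragraph{Stochastic PDEs}
Let $\mathcal H=L^2(\mathbb T^k)$ with its real Fourier basis and wave vectors $\omega_j$. Suppose that constant additive noise acts on finitely many modes, and that $\sup_t\E\|b(t)\|_{H^s}^{10}<\infty$ for some Sobolev exponent $s>k$. Then \eqref{eq:X} holds with the summable weights $q_j=(1+|\omega_j|^2)^{-s/2}$. Every Fourier truncation of $X$ satisfies \eqref{eq:X} with the same constants, since no Markov property is required. For fields with common constants in \eqref{eq:Lip} and \eqref{eq:Hol}, the bound is thus also uniform in the spatial resolution.

\section{Conclusions and limitations}

The variance $1/(Nh)$ of one-step FTM comes from the way the Stratonovich sum is subsampled. Three evaluations per sample remove the dependence on $h$, and in general two do not.

\emph{Limitations} \textit{(i)} The constant $B$ involves $D$ and the regularity of the field, so the one-step loss can have smaller variance on coarse grids. We report no experiments. \textit{(ii)} The iterated sums read whole blocks of data. They do not depend on $\theta$ and can be precomputed, but this work is not part of our cost. \textit{(iii)} We do not determine the optimal order for two evaluations when $d\le5$, or for three evaluations and merely Lipschitz fields.

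\appendix
\section{Proofs}

\subsection{Moment estimates}

\begin{lemma}\label{lem:mom}
Assume \eqref{eq:X}, and let $0\le s\le t\le T$.
\begin{enumerate}
\item[(i)] $\|X^j(t)-X^j(s)\|_{10}\lesssim\gamma q_j\sqrt{t-s}$ and $\|X(t)-X(s)\|_{10}\lesssim\gamma\sqrt{D(t-s)}$.
\item[(ii)] If $\varphi$ is progressively measurable, $2\le p<10$, and $\frac1p=\frac1r+\frac1{10}$, then
\[
\Big\|\int_s^t\ip{\varphi}{\dd X}\Big\|_p\lesssim\gamma\sqrt{t-s}\,\sup_{s\le u\le t}\|\varphi(u)\|_r .
\]
\item[(iii)] If $Z$ is $\mathcal F_{t_a}$-measurable, then $\|\ip Z{\XX^j_{a,c}}\|_2\lesssim\gamma^2q_j(t_c-t_a)\|Z\|_{10/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Burkholder--Davis--Gundy and Minkowski inequalities, for $2\le p\le10$,
\[
\Big\|\int_s^t\ip\varphi{\dd X}\Big\|_p\lesssim\Big(\int_s^t\|\ip\varphi{\Sigma\varphi}^{1/2}\|_p^2\,\dd u\Big)^{1/2}+\int_s^t\|\ip\varphi b\|_p\,\dd u .
\]
H\"older's inequality, \eqref{eq:X}, and $t-s\le T$ give (ii). The choice $\varphi=e_j$, $p=10$ gives the first part of (i). The second part follows by summing the squared coordinates in $L^5$, since $\sum_jq_j^2\le D$.

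For (iii), write
\[
\ip Z{\XX^j_{a,c}}=\sum_k\ip{X^j_{a,k}Z}{X_{k,k+1}}+\frac12\sum_kX^j_{k,k+1}\ip Z{X_{k,k+1}} .
\]
The first sum is an It\^o integral whose integrand has $L^{5/2}$ norm $\lesssim\gamma q_j\sqrt{t_c-t_a}\|Z\|_{10/3}$. Apply (ii) with $p=2$. In the second sum, (i) and (ii) bound the $L^2$ norm of the $k$th term by
\[
\|X^j_{k,k+1}\|_{10}\,\|\ip Z{X_{k,k+1}}\|_{5/2}\lesssim\gamma^2q_j(t_{k+1}-t_k)\|Z\|_{10/3}.
\]
Summing over $k$ proves (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

By Lemma~\ref{lem:mom}(i), almost surely $\sum_j|X^j_{k,k+1}|<\infty$ for every $k$. Hence $\sum_j|r_j|$ and $\sum_j|\XX^j_{a,c}|$ are finite. For a fixed block, \eqref{eq:Lip} bounds the difference quotients and the vectors $P_{r,r'}$ uniformly in $j$, because $r+r'\ge\varepsilon_l$. So all series converge absolutely.

For a block $I=[a,c]$ of level $l$, let
\[
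\mathcal R_I=f(z_m)-f(z_a)-\sum_jr_j\,\partial_j^{\varepsilon_l}f(z_a).
\]
We have $r_j\partial_j^{r_j}f(t_a,y_j)=f(t_a,y_{j+1})-f(t_a,y_j)$, and the points $y_j$ run from $X_a$ to $X_m$. Together with $\sum_jp_j=1$, this gives
$\sum_j(E^1_{I,j}+E^2_{I,j})=\ip{\mathcal R_I}w$.

If $l<n$, the identity $\XX^j_{a,c}=\XX^j_{a,m}+\XX^j_{m,c}+r_jX_{m,c}$ yields
\[
\Xi_{[a,m]}+\Xi_{[m,c]}-\Xi_I=\ip{\mathcal R_I}{X_{m,c}}+\sum_j(E^3_{I,j}+E^4_{I,j}).
\]
If $l=n$, then $\XX^j_{a,c}=\frac12r_jX_{a,c}$, so
\[
\tfrac12\ip{f(z_a)+f(z_c)}{X_{a,c}}-\Xi_I=\tfrac12\ip{\mathcal R_I}{X_{a,c}} .
\]
In both cases the right-hand side equals $\sum_{j,\iota}U_{I,j,\iota}$. Summed over all blocks, the left-hand sides telescope to $S_h(f)-\Xi_{[0,2^n]}$, since padded steps contribute zero. \qed

\subsection{Proofs of Propositions~\ref{prop:main} and \ref{prop:two}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
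Given $X$, heads contributes $K^{-1}\sum_{k<K}|f(z_k)|^2-\frac2T\Xi_{[0,2^n]}$ to the mean. The term $U_{I,j,\iota}$ is selected with probability $\pi_lp_j2^{-l}/14$, so it contributes $-\frac2TU_{I,j,\iota}$. Lemma~\ref{lem:dec} gives $\E[\hl(f)\mid X]=\ell_h(f)$.

\emph{Step 1: Second differences.}
Fix a block of level $l$, and let $P=P_{r,r'}(y,y')$ be one of the six vectors obtained from \eqref{eq:terms} and \eqref{eq:split}. Then $r'=\varepsilon_l$. The spatial parts of $y,y',\bar y$ lie within distance $\varrho=|X_{a,m}|+\varepsilon_l$ of $X_a$, and $\|\varrho\|_{10}\lesssim\varepsilon_l$ by Lemma~\ref{lem:mom}(i).

For $E^2$ and $E^3$, all three points have time $t_a$. Subtracting the linear map $G(z_a)$ from $f(t_a,\cdot)$ does not change $P$. Also $|y-\bar y|/r=|y'-\bar y|/r'=|y-y'|/(r+r')$. Thus \eqref{eq:Hol} gives
\[
|P|\le2H(z_a)\varrho^\alpha\frac{|y-y'|}{r+r'}\le\frac{4H(z_a)\varrho^{1+\alpha}}{\varepsilon_l}.
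\]
Since $\|\varrho^{1+\alpha}\|_5\le\|\varrho\|_{10}^{1+\alpha}$, we obtain $\|P\|_{10/3}\lesssim\bar H\varepsilon_l^\alpha$. For $E^4$, both steps are at least $\varepsilon_{l+1}$. Moving the three times to $t_a$ therefore changes $P$ by $\lesssim L_t\delta_l/\varepsilon_l$. In every case,
\[
\|P\|_{10/3}\lesssim\eta_l:=\bar H\varepsilon_l^\alpha+L_t\delta_l/\varepsilon_l=\bar HR^\alpha2^{-l\alpha/2}+L_tTR^{-1}2^{-l/2}.
\]

\emph{Step 2: Individual terms.}
We claim that
\begin{equation}\label{eq:U}
\|U_{I,j,\iota}\|_2\lesssim q_j\gamma^2\delta_l\big(\eta_l+\mathbf 1_{l=n}\sqrt D\,\bar H\varepsilon_n^\alpha\big).
\end{equation}
For $E^1$, use $\|w\|_2\lesssim\varepsilon_l$ and $\varepsilon_l^2=\gamma^2D\delta_l$ to get
\[
\|E^1_{I,j}\|_2\lesssim p_jL_t\delta_l\varepsilon_l=q_j\gamma^2\delta_l\cdot L_t\delta_l/\varepsilon_l .
\]
For $E^2$ with $l<n$, the vector $r_jP$ is $\mathcal F_{t_m}$-measurable and $\|r_jP\|_{5/2}\lesssim\gamma q_j\sqrt{\delta_l}\,\eta_l$. It is paired with $X_{m,c}$, so Lemma~\ref{lem:mom}(ii) gives \eqref{eq:U}. For $E^2$ with $l=n$, H\"older's inequality gives the bound
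\[
\|P\|_{10/3}\|r_j\|_{10}\|w\|_{10}\lesssim q_j\gamma^2\delta_n\sqrt D\,\bar H\varepsilon_n^\alpha .
\]
For $E^3$, the vector $P$ is $\mathcal F_{t_a}$-measurable and is paired with $\XX^j_{a,m}$. For $E^4$, it is $\mathcal F_{t_m}$-measurable and is paired with $\XX^j_{m,c}$. Lemma~\ref{lem:mom}(iii) gives \eqref{eq:U} in both cases.

\emph{Step 3: Summation.}
Level $l$ has $2^l$ blocks, $2^l\delta_l=T$, and $\sum_jq_j^2/p_j=D^2$. Hence tails contributes to $\E\hl(f)^2$ the amount
\[
\frac{56}{T^2}\sum_{l,I,j,\iota}\frac{2^l}{\pi_lp_j}\|U_{I,j,\iota}\|_2^2
\lesssim\gamma^4D^2\Big(\sum_{l=0}^n\frac{\eta_l^2}{\pi_l}+\frac{D\bar H^2R^{2\alpha}2^{-n\alpha}}{\pi_n}\Big).
\]
From $1/\pi_l\le\min\{2(n+1),4(l+1)^2\}$ we get
\[
\sum_l\frac{2^{-l\alpha}}{\pi_l}\lesssim\min\{n^2,\alpha^{-3}\},\qquad\sum_l\frac{2^{-l}}{\pi_l}\lesssim1,\qquad\frac{2^{-n\alpha}}{\pi_n}\lesssim nK^{-\alpha}.
\]
So the contribution is $\lesssim\gamma^4D^2\kappa\bar H^2R^{2\alpha}+\gamma^2DTL_t^2$.

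On heads, $f(z_0)$ and $\partial_j^Rf(z_0)$ are $\mathcal F_0$-measurable and bounded by $V$ and $L$. By Lemma~\ref{lem:mom}(ii) and (iii), the contribution is $\lesssim V^4+\gamma^2V^2/T+\gamma^4D^2L^2$. This proves \eqref{eq:B}, and \eqref{eq:mse} follows by independence. Finally, $nK^{-\alpha}\le2n2^{-n\alpha}\le2/\alpha$ for $\alpha>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The first two choices contribute $\lesssim V^4+V^2R^2/T^2$. By Lemma~\ref{lem:mom}(i), an inner product of level $l$ in \eqref{eq:tri} has $L^2$ norm $\lesssim(L\varepsilon_l+L_t\delta_l)\varepsilon_l$. It is selected with probability $2^{-l}/(6n)$. These terms therefore contribute at most a constant times
\[
\frac n{T^2}\sum_{l<n}4^l(L\varepsilon_l+L_t\delta_l)^2\varepsilon_l^2\lesssim\frac{n^2L^2R^4}{T^2}+nL_t^2R^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

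By It\^o's formula, $Y(t)=f(t,X(t))$ is an It\^o process with drift $\mu=\partial_tf+\nabla f\,b+\frac12\Sigma:\nabla^2f$. The assumptions and Lemma~\ref{lem:mom}(i) show that $X,Y,b,\mu$ are $\frac12$-H\"older in mean square, and that $b,\mu$ are bounded in $L^2$.

By integration by parts, the Stratonovich integral over $[t_k,t_{k+1}]$ minus its trapezoidal approximation equals
\[
\frac12\int_{t_k}^{t_{k+1}}\ip{Y-Y(t_k)}{\dd X}-\frac12\int_{t_k}^{t_{k+1}}\ip{X-X(t_k)}{\dd Y}.
\]
Its mean is $\frac12\int_{t_k}^{t_{k+1}}\E[\ip{Y(t)-Y(t_k)}{b(t)}-\ip{X(t)-X(t_k)}{\mu(t)}]\,\dd t$. Replacing $b(t),\mu(t)$ by $b(t_k),\mu(t_k)$ changes the integrand by $O(h)$. After this replacement the martingale increments have mean zero, and the drift increments contribute $O(h)$. Each step thus has bias $O(h^2)$, and the total is $O(h)$. The quadratic part also has bias $O(h)$, because $t\mapsto\E|Y(t)|^2$ is Lipschitz by It\^o's formula. \qed

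\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

A three-point sample has the form $\hl(v_\theta)=\theta^\top\Gamma\theta-2\theta^\top g$, where $\Gamma_{ii'}=2\ip{\phi_i(z_k)}{\phi_{i'}(z_k)}$ on heads and $\Gamma=0$ on tails. Thus $\E\Gamma=I$, $0\preceq\Gamma\preceq2pV^2I$, and $\E g=\theta_h$. Since $g_i=(\hl(-\phi_i)-\hl(\phi_i))/4$, Proposition~\ref{prop:main} gives $\E g_i^2\le B$.

Let $\hat\Gamma$ be the sample mean of $\Gamma$. Let $\hat g$ be the coordinatewise median of the means of $g$ over $\lceil8\log(3p/\delta)\rceil$ groups of equal size. Put $\hat\theta=\hat\Gamma^{-1}\hat g$, or $\hat\theta=0$ if $\hat\Gamma$ is singular. For $C'$ large, each of the following fails with probability at most $\delta/3$.
\begin{enumerate}
\item $\hat\Gamma\succeq I/2$. The matrix Chernoff inequality \cite{tropp} bounds the failure probability by $pe^{-N/(16pV^2)}$.
\item $|\hat g-\theta_h|^2\lesssim Bp\log(2p/\delta)/N$. A median of $\lceil8\log(1/\delta')\rceil$ group means has squared error $\lesssim\operatorname{Var}(g_i)\log(1/\delta')/N$ with probability at least $1-\delta'$ \cite{lm}. Take $\delta'=\delta/(3p)$.
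\item $|(\hat\Gamma-I)\theta_h|^2\lesssim V^4p\log(2p/\delta)/N$. This follows from Hoeffding's inequality and $|(\Gamma\theta_h)_i|\le2V^2$.
\end{enumerate}
The claim follows from $\hat\theta-\theta_h=\hat\Gamma^{-1}[(\hat g-\theta_h)-(\hat\Gamma-I)\theta_h]$ and orthonormality. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $d\ge6$ and $\zeta(x)=(\tanh x^1,\dots,\tanh x^5)$. Choose smooth $1$-Lipschitz functions $\chi_i\colon\R^5\to[-1,1]$, $i\ge1$, that are uniformly dense on $[-1,1]^5$ among all $1$-Lipschitz functions bounded by one. Such a sequence exists by separability and mollification. Put $g_i(x)=\chi_i(\zeta(x))e_6$, so that $g_i\in C_b^\infty$.

We show first that some $g_i$ has a large integral along the path. We then show that two evaluations cannot reliably detect any $g_i$ against a smooth random background.

\begin{lemma}\label{lem:width}
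$\E_0\sup_iS_h(g_i)\gtrsim\log K$ and $\E_0\sup_iS(g_i)=\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: Most times separate the past from the future.}
Let $Y(t)=\zeta(X(t))$. For $\delta\in(0,1]$, let $\mathcal G_\delta$ be the set of $r\in[0,1]$ such that
\begin{equation}\label{eq:good}
|Y(t)-Y(s)|\ge c_0\sqrt\delta\,\min\{1,(t-s)/\delta\}^{3/4}\qquad\text{for all }0\le s\le r\le t\le1 .
\end{equation}
We claim that a universal $c_0>0$ gives $\mathbb P_0(r\notin\mathcal G_\delta)\le1/8$ for all $r$ and $\delta$.

Let $W$ be a two-sided Brownian motion in $\R^5$, let $0<\epsilon\le1$, and put $\eta=\epsilon^{12/5}$. Suppose that $|W(t)-W(s)|\le\epsilon$ for some $s\le0\le t$ with $1\le t-s\le2$. Round $s$ down and $t$ up to the grid $\eta\mathbb Z$. Either $W$ oscillates by more than $\epsilon$ on one of the $O(1/\eta)$ cells in $[-3,3]$, or one of $O(\eta^{-2})$ pairs of grid points at distance at least one has an increment of norm at most $3\epsilon$. The probability is therefore
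\[
\lesssim\eta^{-1}e^{-c\epsilon^2/\eta}+\eta^{-2}\epsilon^5\lesssim\epsilon^{1/5},
\]
where $c>0$ is universal. The final bound is trivial for $\epsilon>1$.

Apply this estimate, by Brownian scaling, to each range $2^i\le(t-s)/\delta\le2^{i+1}$. The analogue of \eqref{eq:good} for $(X^1,\dots,X^5)$ with constant $c_1$ fails with probability
\[
\lesssim\sum_{i\in\mathbb Z}\big(c_12^{-i/2}\min\{1,2^{i+1}\}^{3/4}\big)^{1/5}\lesssim c_1^{1/5}.
\]
Choose $c_1$ so that this probability is at most $1/16$. Choose $\rho_0$ so that the five coordinates stay in $[-\rho_0,\rho_0]$ with probability at least $15/16$. Then $c_0=c_1/\cosh^2\rho_0$ proves the claim.

\emph{Step 2: A Lipschitz function with contributions from all scales.}
Let $n_0=\lfloor\log_2K\rfloor$ and $T_0=2^{n_0}h\in(\frac12,1]$. For $0\le l<n_0$ and each dyadic subinterval $I=[s_I,t_I]$ of $[0,T_0]$ of length $\delta=T_02^{-l}$, define
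\[
\psi_I(t)=\delta^{-1/2}\min\big\{|\mathcal G_\delta\cap[s_I,t]|,\ |\mathcal G_\delta\cap[t,t_I]|\big\}\qquad(t\in I),
\]
and $\psi_I=0$ outside $I$. For sets, $|\cdot|$ denotes Lebesgue measure. Given any signs $\sigma_I$, let $u_l$ be the sum of $\sigma_I\psi_I$ over level $l$, and let $u=\sum_lu_l$. Then $|u_l|\le\sqrt\delta/2$ and
\[
|u_l(t)-u_l(s)|\le\delta^{-1/2}|\mathcal G_\delta\cap[s,t]|\qquad(s<t).
\]
Put $\varrho=|Y(t)-Y(s)|/c_0$. If $u_l(t)\ne u_l(s)$, then $[s,t]$ meets $\mathcal G_\delta$, and \eqref{eq:good} gives
\[
|u_l(t)-u_l(s)|\le\sqrt\delta\min\{1,(t-s)/\delta\}\le\min\{\delta^{1/2},\ \varrho^{4/3}\delta^{-1/6}\}.
\]
Sum the first bound over the levels with $\delta\le\varrho^2$ and the second over the other levels. Both geometric sums are $\lesssim\varrho$. Hence, with a universal $C_1$,
\[
|u|\le C_1,\qquad|u(t)-u(s)|\le C_1|Y(t)-Y(s)| .
\]
By Lipschitz extension and truncation, $u=C_1\chi\circ Y$ for a $1$-Lipschitz $\chi$ bounded by one. Thus $u/C_1$ is a uniform limit of functions $\chi_i\circ Y$.

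\emph{Step 3: Choice of signs.}
Condition on $Y$, which is independent of $X^6$. For a function $\psi$ of time, put $\bar\psi_k=\frac12(\psi(t_k)+\psi(t_{k+1}))$ and $\mathcal I(\psi)=\sum_k\bar\psi_kX^6_{k,k+1}$. Then $S_h(g_i)=\mathcal I(\chi_i\circ Y)$. Maximizing over the finitely many choices of signs gives
\begin{equation}\label{eq:signs}
\sup_iS_h(g_i)\ge C_1^{-1}\sum_I|\mathcal I(\psi_I)| .
\end{equation}
On $I$ we have $\sqrt\delta\,\psi_I(t)\ge\min\{t-s_I,t_I-t\}-|I\setminus\mathcal G_\delta|$. The endpoints and midpoint of $I$ are grid points, so the trapezoidal rule integrates the tent function exactly, with value $\delta^2/4$. By Cauchy--Schwarz, the conditionally Gaussian variable $\mathcal I(\psi_I)$ has standard deviation
\[
\Big(h\sum_k\bar\psi_{I,k}^2\Big)^{1/2}\ge\delta^{-1/2}h\sum_k\bar\psi_{I,k}\ge\frac\delta4-|I\setminus\mathcal G_\delta| .
\]
Step 1 gives $\E_0|I\setminus\mathcal G_\delta|\le\delta/8$, and so $\E_0|\mathcal I(\psi_I)|\ge\sqrt{2/\pi}\,\delta/8$. Each of the $n_0$ levels thus contributes at least $\sqrt{2/\pi}/(16C_1)$ to the mean of \eqref{eq:signs}. This proves the first claim.

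For the second claim, take $T_0=1$ and $\mathcal I(\psi)=\int_0^1\psi\,\dd X^6$. By independence there is no It\^o correction, so $S(g_i)=\mathcal I(\chi_i\circ Y)$. Given $Y$, uniform convergence of integrands implies almost sure convergence of the integrals along a subsequence. Hence \eqref{eq:signs} holds for $S$. The remaining estimates hold with integrals in place of sums, and $n_0$ is now arbitrary.
\end{proof}

Let $\xi=(\xi_0,\xi')\in\R\times\R^5$ be standard Gaussian, independent of $X$ and of the seed. Put $F_\xi(x)=(\xi_0+\xi'\cdot\zeta(x))e_6$.

\begin{lemma}\label{lem:chi}
Let $\hl$ be a two-evaluation sample with $M(\hl)<\infty$, and define
\[
\Delta_i=\E_0[\hl(F_\xi-g_i)-\hl(F_\xi)\mid X].
\]
Then $\|\sup_i|\Delta_i|\|_2\le C_{\mathsf r}M(\hl)^{1/2}$, where $C_{\mathsf r}$ depends only on $\mathsf r$.
\end{lemma}

\begin{proof}
Fix $X$, the seed, and $i$. The output is a function of the two answers. Let $Q_0$ and $Q_1$ be the laws of the answers for the fields $F_\xi$ and $F_\xi-g_i$.

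Let $y,y'\in[-1,1]^5$ be the images under $\zeta$ of the two query points. The point $y'$ may depend on the first answer. Under both laws the first answer is Gaussian with the same variance, and the means differ by $a_1$ standard deviations. Given the first answer, the same holds for the second, with a shift $a_2$. If $y'=y$, the second answer repeats the first, and we set $a_2=0$.

For each pair $(y,y')$, the sum $a_1^2+a_2^2$ is the squared Mahalanobis norm of $(\chi_i(y),\chi_i(y'))$:
\[
a_1^2+a_2^2=\min\big\{\lambda_0^2+|\lambda|^2:\ \lambda_0+\lambda\cdot y=\chi_i(y),\ \lambda_0+\lambda\cdot y'=\chi_i(y')\big\}.
\]
Since $\chi_i$ is $1$-Lipschitz, there is a solution with $\lambda$ parallel to $y'-y$, $|\lambda|\le1$, and $|\lambda_0|\le1+\sqrt5$. Hence $a_1^2+a_2^2\le12$.

The likelihood ratio of a Gaussian shift by $a$ standard deviations has second moment $e^{a^2}$. As $a_1$ does not depend on the answers, conditioning on the first answer gives
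\[
\int(\dd Q_1/\dd Q_0)^2\,\dd Q_0\le e^{a_1^2}e^{12-a_1^2}=e^{12}.
\]
By Cauchy--Schwarz, $|\int\hl\,\dd Q_1-\int\hl\,\dd Q_0|\le e^6(\int\hl^{\,2}\dd Q_0)^{1/2}$. Averaging over the seed gives
\[
\sup_i|\Delta_i|\le e^6\,\E_0[\hl(F_\xi)^2\mid X]^{1/2}.
\]
Finally, $\E_0\hl(F_\xi)^2\le M(\hl)\,\E(1+\|F_\xi\|_{C^{\mathsf r}})^4$, and the last expectation is finite.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Upper bounds.}
Propositions~\ref{prop:two} and \ref{prop:main}, the latter with $\alpha=1$, bound $M_2$ and $M_3$. For $M_1$, set $X_{-1}=X_0$ and $X_{K+1}=X_K$. Draw $k$ uniformly from $\{0,\dots,K\}$ and return
\[
(K+1)\big(\mathbf 1_{k<K}|f(z_k)|^2/K-\ip{f(z_k)}{X_{k-1,k+1}}\big).
\]
Up to the treatment of the endpoints, this is the one-step loss of \cite{ftm}. It is unbiased and has $M=O(K)$.

\emph{Three evaluations.}
For $f\equiv e_1$, an unbiased sample has mean one. Hence $M_3\ge1/16$.

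\emph{Two evaluations.}
Let $\hl$ be unbiased with $M(\hl)<\infty$. Since $F_\xi$ is centered,
\[
\Delta_i=\E_\xi[\ell_h(F_\xi-g_i)-\ell_h(F_\xi)]=\frac1K\sum_{k<K}|g_i(X_k)|^2+2S_h(g_i)\ge2S_h(g_i).
\]
Lemmas~\ref{lem:width} and \ref{lem:chi} give $\log K\lesssim C_{\mathsf r}M(\hl)^{1/2}$.

\emph{One evaluation.}
Use the background field $\xi_0e_1$. For signs $\sigma_1,\dots,\sigma_{K-1}$, let $g_\sigma=\chi_\sigma(t)e_1$. Here $\chi_\sigma$ is smooth, bounded by one, equal to $\sigma_k$ at $t_k$, and zero at $0$ and $1$. Given $X$ and the seed, subtracting $g_\sigma$ shifts the single standard Gaussian answer by at most one. The preceding argument therefore gives $\E_0\max_\sigma S_h(g_\sigma)\lesssim M(\hl)^{1/2}$. On the other hand,
\[
\E_0\max_\sigma S_h(g_\sigma)=\frac12\sum_{k=1}^{K-1}\E_0|X^1_{k-1,k+1}|=(K-1)\sqrt{h/\pi}\gtrsim\sqrt K .
\]

\emph{Consistent samples.}
Suppose that a consistent sequence of two-evaluation samples has $M(\hl_K)\le M_*<\infty$ along a subsequence. We work along this subsequence.

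The density $\Lambda_\beta=\dd\mathbb P_\beta/\dd\mathbb P_0$ is a constant multiple of $e^{\lambda_\beta}$, where $\lambda_\beta=\ip{\beta(0)}{X(0)}+\int_0^1\ip{\beta'}{\dd X}$. These densities span a dense subspace of $L^2(\sigma(X),\mathbb P_0)$. Indeed, if $Z$ is orthogonal to all of them, the entire function $s\mapsto\E_0[Ze^{s\lambda_\beta}]$ vanishes for small real $s$. So $\E_0[Ze^{\mathrm i\lambda_\beta}]=0$ for every smooth curve $\beta$. The variables $\lambda_\beta$ form a linear space that generates $\sigma(X)$ up to null sets, and hence $Z=0$.

Let $\Delta_i^K$ be the variables of Lemma~\ref{lem:chi} for $\hl_K$. We have
\[
|\E_\beta\hl_K(f)|\le\|\Lambda_\beta\|_2\,M_*^{1/2}(1+\|f\|_{C^{\mathsf r}})^2 .
\]
Consistency and dominated convergence in $\xi$ then give
\[
\E_0[\Lambda_\beta\Delta_i^K]\to\E_\xi[J_\beta(F_\xi-g_i)-J_\beta(F_\xi)]=\E_0[\Lambda_\beta\Delta_i^\infty],
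\]
where $\Delta_i^\infty=\int_0^1|g_i(X(t))|^2\dd t+2S(g_i)$. The $\Delta_i^K$ are bounded in $L^2$ by Lemma~\ref{lem:chi}, so they converge weakly to $\Delta_i^\infty$.

Fix $i_0$, and let $\Omega_i$ be the event that $i$ is the first maximizer of $S(g_i)$ among $i\le i_0$. Weak convergence and Lemma~\ref{lem:chi} give
\[
2\,\E_0\max_{i\le i_0}S(g_i)\le\sum_{i\le i_0}\E_0[\mathbf 1_{\Omega_i}\Delta_i^\infty]=\lim_K\sum_{i\le i_0}\E_0[\mathbf 1_{\Omega_i}\Delta_i^K]\le C_{\mathsf r}M_*^{1/2}.
\]
Letting $i_0\to\infty$ contradicts Lemma~\ref{lem:width}.
\end{proof}

\end{document}
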